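\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\title{Optimal Convergence Rates in the Network Width for Physics-Informed Neural Networks Trained by Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-layer $\tanh$ networks of width $m$ approximate a $C^s$ function of $d$ variables with error $m^{-s/d}$, and an analytic function with exponentially small error. The known guarantees for gradient-based training are much weaker. They either control only the loss at the training points, or compare the network with its linearization and stop at accuracy $m^{-1/2}$, however smooth the target is. We prove that unmodified Adam, applied to both layers under the usual $m^{-1/2}$ scaling, reaches the optimal rate $m^{-s/d}$ up to logarithmic factors for every integer $s\ge(d+1)/2$. The hidden weights are initialized uniformly in a cube whose size grows with $m$, and the neurons are paired with opposite signs. For physics-informed neural networks (PINNs) for the Poisson equation, we prove convergence to the true solution, with the optimal residual rate $m^{-(s-2)/d}$, from $m$ interior and $m$ boundary points. For analytic solutions, a width that is polylogarithmic in the inverse error suffices, even without pairing. The momentum parameters are arbitrary, and the number of iterations is polynomial in the inverse error. The proofs rest on an inequality that bounds the second derivatives of the network in its parameters by the first derivatives, simultaneously for all linear measurements of its output. It replaces the usual lower bound on the smallest eigenvalue of the neural tangent kernel.
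\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs)~\cite{raissi} solve a differential equation by minimizing its residual over a class of networks, most often with Adam~\cite{adam}. The basic question about any such discretization is how fast the error of the computed solution decreases with the number of unknowns. For spectral methods, the rate improves without limit as the solution becomes smoother. To obtain a comparable statement for PINNs, one must follow a nonconvex training process down to the approximation error of the network.

The main tool for analyzing training is the neural tangent kernel (NTK)~\cite{jacot,du}, which was applied to gradient descent (GD) for PINNs in~\cite{gaogung}. Recently, Gao~\cite{gao} proved that full-batch and minibatch Adam drive the empirical loss of a two-layer $\tanh$ PINN to zero. That result requires a width $m\gtrsim\lambda_0^{-2}$, where $\lambda_0$ is the smallest eigenvalue of the normalized limiting Gram matrix. The trace of this matrix is bounded, so the width must be at least quadratic in the number of collocation points. Whether the trained network approaches the solution of the PDE is left open in~\cite{gao}.

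Approximation theory shows what can be hoped for. Mhaskar~\cite{mhaskar} proved that shallow networks with smooth sigmoidal activations achieve the rate $m^{-s/d}$ for functions with $s$ derivatives, and geometric rates for analytic functions. Rates of this kind persist when the hidden weights are fixed in advance~\cite{limaoxu,mingyu}, in which case the output weights solve a linear least-squares problem. Training can also be forced to be linear by multiplying the output by a very large factor~\cite{lazy}. Neither approach describes the standard network in which both layers are trained.

Several works do bound the error of trained networks in terms of the width. Gentile and Welper~\cite{gentile} and Welper~\cite{welper} obtain suboptimal rates for Sobolev smoothness below $1/2$. Nguyen and M\"ucke~\cite{mucke} treat arbitrarily smooth targets, but their error at width $m$ is no smaller than $m^{-1/2}$. For the Poisson equation, Nie{\ss}en and M\"uller~\cite{niessen} bound the loss of projected GD by $O(m^{-1/2})$ plus an approximation term. These analyses treat the nonlinearity of the network as an additive perturbation, and the size of that perturbation limits the final accuracy. Polylogarithmic width is known to suffice for classification with a margin~\cite{ji,taheri}, where a constant accuracy in the output is enough.

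We show that the nonlinearity does not limit the accuracy of $\tanh$ networks. Our contributions are as follows.
\begin{enumerate}
\item For regression, we prove that Adam attains the error $m^{-s/d}$ for $C^s$ targets, up to logarithmic factors, and the error $\exp(-cm^{\gamma})$ for analytic targets, with $\gamma=\gamma(d)>0$. A lower bound shows that the first rate is optimal. To our knowledge, both statements are new even for GD.
\item For the Poisson equation, we prove that the trained PINN converges to the true solution, with the optimal residual rate $m^{-(s-2)/d}$ for $C^s$ solutions and the rate $\exp(-cm^\gamma)$ for analytic ones. The collocation points may be resampled or fixed. The width does not have to grow with their number.
\item We bound the Hessian of every linear measurement of the network by a small multiple of its gradient. This makes the nonlinear error proportional to the length of the training path, which grows only logarithmically. The same estimate controls the adaptive preconditioner, and our results hold for all $\beta_1,\beta_2\in[0,1)$.
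\end{enumerate}

\noindent\textbf{Notation.}
The symbol $\|\cdot\|$ denotes Euclidean and operator norms, and $\B$ is the closed unit ball of $\R^d$. We fix a Lipschitz domain $\Omega\subset\B$. Positive constants $C,c$ may change between occurrences. They may depend on $d$, $\Omega$, $\beta_1$, $\beta_2$ and the boundary penalty. The notation $\widetilde O$ hides logarithmic factors.

\section{Convergence Rates of Adam for Regression}

Let $u^\star$ be a target with $|u^\star|\le1$ on $\overline\Omega$, and let $\mu$ be any probability measure on $\overline\Omega$. We minimize
\begin{equation}\label{eq:reg}
L(\theta)=\frac12\int(u_\theta-u^\star)^2\,d\mu,\qquad
u_\theta(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top\widetilde x).
\end{equation}
The network is that of~\cite{gao}: $\sigma=\tanh$, $\widetilde x=(x,1)/\sqrt2$, and all parameters $\theta_r=(a_r,w_r)\in\R^{d+2}$ are trained. For an integer $R\ge1$, we draw
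\begin{equation}\label{eq:init}
w_r^{(0)}\sim\mathrm{Uniform}([-R,R]^{d+1}),\qquad a_r^{(0)}\sim\mathrm{Uniform}(\{-1,1\}).
\end{equation}
In the \emph{independent} initialization, all these variables are independent. In the \emph{paired} initialization~\cite{lazy,mucke,niessen}, $m$ is even, the first $m/2$ neurons are drawn independently, and $\theta^{(0)}_{r+m/2}=(-a_r^{(0)},w_r^{(0)})$.

The estimate $g^{(t)}$ is the gradient of~\eqref{eq:reg} at $\theta^{(t)}$, with $\mu$ replaced by the empirical measure of $b$ independent points newly drawn from $\mu$. If $\mu$ is uniform on a finite training set, the points may also be drawn without replacement. We write $b=\infty$ for full gradients. With the bias-corrected weights $\alpha_{t,l}(\beta)=(1-\beta)\beta^{t-l}/(1-\beta^{t+1})$, Adam reads
\begin{equation}\label{eq:adam}
\begin{gathered}
\widehat s^{(t)}=\sum_{l=0}^t\alpha_{t,l}(\beta_1)g^{(l)},\qquad
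\widehat v^{(t)}=\sum_{l=0}^t\alpha_{t,l}(\beta_2)(g^{(l)})^{2},\\
\theta^{(t+1)}=\theta^{(t)}-\eta\,\frac{\widehat s^{(t)}}{\sqrt{\widehat v^{(t)}}+\epsilon},
\end{gathered}
\end{equation}
where the operations act on each coordinate. As in~\cite{gao}, we write $\epsilon=\bar\epsilon/\sqrt m>0$ and $\eta=\bar\eta\epsilon$.

The following definitions involve the order $k$ of the problem, which is $0$ for regression and $2$ for the Poisson equation. We call $u^\star$ \emph{$(R,\tau,B)$-resolved} if there is a real function $u^\flat$, with Fourier transform supported in $\{\|\xi\|\le R\}$, such that
\begin{equation}\label{eq:resolved}
\|u^\star-u^\flat\|_{C^k(\overline\Omega)}\le\tau,\qquad
\|u^\flat\|_{H^{(d+1)/2}(\R^d)}\le B .
\end{equation}
The next lemma is classical. Its proof is recalled in Appendix~\ref{app:aux}.

\begin{lemma}[Smooth targets are resolved]\label{lem:classes}
If $u^\star\in C^s(\R^d)$ has finite norm, where $s>k$ is an integer with $s\ge(d+1)/2$, then $u^\star$ is $(R,CR^{k-s},C)$-resolved, with $C$ depending on $s$ and $\|u^\star\|_{C^s}$. If $u^\star$ is real-analytic near $\overline\Omega$, then it is $(R,e^{-cR},CR^{(d+1)/2})$-resolved for all large $R$, with constants depending on $u^\star$.
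\end{lemma}

Given $\tau,\delta\in(0,1/2)$ and $B\ge1$, set $M=m/(\tau\delta)$, $\Pi=C_*\log^{6d+29}M$, and
\begin{equation}\label{eq:D}
D=\begin{cases}
B+R^{d/2}/\bar\epsilon&\text{(paired initialization)},\\
B+R^{d/2}+R^{d/2+2k}/\bar\epsilon&\text{(independent initialization)}.
\end{cases}
\end{equation}
Our conditions on the initialization scale, width, batch size and stepsize are
\begin{equation}\label{eq:cond}
R\ge C_*\log M,\qquad m\ge\Pi R^dD^2,\qquad
b\ge\frac{\Pi R^{2k}D}{\bar\epsilon},\qquad 0<\bar\eta\le M^{-A_*}.
\end{equation}
Here $A_*$ is a sufficiently large absolute constant. The constant $C_*$ is sufficiently large in terms of $d$, $\Omega$, $\beta_1$, $\beta_2$ and the boundary penalty.

\subsection{Decay of the Loss}

\begin{theorem}[Regression loss]\label{thm:reg}
Let $k=0$, let $\beta_1,\beta_2\in[0,1)$, and let $u^\star$ be $(R,\tau,B)$-resolved. Assume~\eqref{eq:cond} and put $T=\lceil D^2/(\bar\eta\tau^2)\rceil$. With probability at least $1-\delta$ over the initialization and the minibatches,
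\begin{equation}\label{eq:rate}
L(\theta^{(t)})\le\frac{\Pi D^2}{\bar\eta t},\qquad
\max_r\|\theta_r^{(t)}-\theta_r^{(0)}\|\le1,\qquad 1\le t\le T .
\end{equation}
In particular, $L(\theta^{(T)})\le\Pi\tau^2$.
\end{theorem}

\begin{proof}[Proof sketch]
Appendix~\ref{app:main} contains the full argument. For a linear functional $\Lambda$, let $F_\Lambda(\theta)=\Lambda u_\theta$. This is a sum over neurons of $a_r\psi(w_r)/\sqrt m$ for one analytic function $\psi$. We divide the outer part of the weight cube into $O(R^d)$ thin radial cells, on each of which $\psi$ is almost a polynomial of degree $O(\log M)$. Markov's inequality then bounds $\psi$ and its derivatives by its values at the initial weights. This gives, near the initialization and for all $\Lambda$,
\begin{equation}\label{eq:key}
\|\nabla^2F_\Lambda(\theta)\|\le\kappa\bigl(\|\nabla F_\Lambda(\theta^{(0)})\|+\omega\|\Lambda\|\bigr),
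\qquad \kappa=\widetilde O\bigl(\sqrt{R^d/m}\bigr),
\end{equation}
where $\omega$ is a large negative power of $M$.

We next choose a point $\theta^\circ$, at distance $\widetilde O(D)$ from $\theta^{(0)}$, at which the linearized network almost equals $u^\flat$. Taking $\Lambda$ to be the current residual in~\eqref{eq:key} yields
\[
\langle\nabla L(\theta),\theta-\theta^\circ\rangle\ge L(\theta)-C\tau^2-\widetilde O(\kappa D^2)\|\nabla L(\theta)\| .
\]
The last term therefore accumulates in proportion to the length of the path. While the loss decays like $D^2/(\bar\eta t)$, this length is $\widetilde O(D)$. An induction closes when $\kappa D$ is polylogarithmically small. Adam enters through its average over blocks of iterations, whose total deviation from the gradient is controlled by the decrease of the loss.
\end{proof}

\paragraph{Discussion.}
For given $R$ and $B$, the width in~\eqref{eq:cond} depends on $\tau$ only through a logarithm, and it does not depend on $\mu$. Tracking the distance to a reference point is a familiar device~\cite{ji,niessen}. Bounds on the negative curvature by the loss were used for classification in~\cite{taheri}, and the joint control of total and neuron-wise movement follows~\cite{gao}. The new ingredient is~\eqref{eq:key}, whose proof adapts the norming-set method of scattered data approximation~\cite{jetter}.

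With the paired initialization, the width condition holds when $m\ge4\Pi R^d(B^2+1/\epsilon)$. The damping may thus lie far below $m^{-1/2}$, the natural size of a gradient coordinate. In~\cite{gao}, by contrast, it dominates every coordinate. The dependence of the preconditioner on the minibatch, which can make Adam fail~\cite{reddi}, is controlled here by the product $b\bar\epsilon$, so $\beta_2$ is unrestricted. The proof also covers the limiting case $\epsilon=\infty$, $\beta_1=0$, which is GD or stochastic GD with stepsize $\bar\eta$ and any batch size.

\subsection{Optimal Rates in the Width}

We call $\Omega$ \emph{piecewise analytic} if $\overline\Omega$ and $\partial\Omega$ are finite unions of images of closed cubes, of dimensions $d$ and $d-1$, under real-analytic embeddings. Boxes and balls are examples. We say that the training points are \emph{uniform} in either of two cases:
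\begin{itemize}
\item $\mu$ is the normalized Lebesgue measure on $\Omega$;
\item $\Omega$ is piecewise analytic, and $\mu$ is the empirical measure of at least $m$ independent points drawn from that measure before training.
\end{itemize}

\begin{theorem}[Regression error]\label{thm:reg-rate}
Fix $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$ and $\delta\in(0,1/2)$. Let the training points be uniform and the batch size arbitrary. For all sufficiently large $m$, there are a stepsize and an iteration count $T$ for which the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If $u^\star\in C^s(\R^d)$ for an integer $s\ge(d+1)/2$, then the paired initialization with $R=\lfloor(m/\log^{6d+30}m)^{1/d}\rfloor$ gives
\[
\|u_{\theta^{(T)}}-u^\star\|_{L^2(\Omega)}\le m^{-s/d}\log^Cm,\qquad T\le m^C .
\]
\item[(ii)] If $u^\star$ is real-analytic near $\overline\Omega$, then either initialization with $R=\lfloor m^{1/(13d+75)}\rfloor$ gives
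\[
\|u_{\theta^{(T)}}-u^\star\|_{L^2(\Omega)}\le e^{-cR},\qquad T\le e^{CR}.
\]
\end{enumerate}
The constants and the threshold for $m$ may also depend on $\epsilon$, $\delta$ and $u^\star$. In (i), they depend on $u^\star$ only through $s$ and $\|u^\star\|_{C^s}$.
\end{theorem}

The proof, with explicit choices of the stepsize and of $T$, is in Appendix~\ref{app:rates}. A standard entropy argument, given in Appendix~\ref{app:lower}, shows that the exponent in (i) cannot be improved by any method with polynomially bounded weights.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $k\in\{0,2\}$, let $s>k$ be an integer, and let $q>0$. There is $c>0$ such that, for every large $m$, some $u^\star$ with $\|u^\star\|_{C^s}\le1$ satisfies
\[
\inf_{\|\theta\|_\infty\le m^q}\|\Delta^{k/2}(u_\theta-u^\star)\|_{L^2(\Omega)}\ge c\,(m\log m)^{-(s-k)/d}.
\]
\end{proposition}

\paragraph{Discussion.}
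The initialization in (i) does not depend on $s$, so the same initial network is optimal for all these orders of smoothness. Up to logarithmic factors, its scale $m^{1/d}$ is the one proposed by Nguyen and Widrow~\cite{widrow}. If the signs are independent, or if $\bar\epsilon$ is fixed instead of $\epsilon$, then $D$ has order $R^{d/2}$. Under its batch condition, Theorem~\ref{thm:reg} then gives the error $\widetilde O(m^{-s/(2d)})$, whose exponent still grows without bound in $s$.

\section{Convergence Rates of Adam for PINNs}

Let $u^\star\in C^2(\overline\Omega)$ solve
\[
\Delta u=f\ \text{ in }\Omega,\qquad u=\varphi\ \text{ on }\partial\Omega,
\]
where $|f|,|\varphi|\le1$. For probability measures $\mu_{\rm PDE}$ on $\overline\Omega$ and $\mu_{\rm BC}$ on $\partial\Omega$, and a fixed penalty $\alpha_{\rm BC}>0$, we minimize
\begin{equation}\label{eq:pinn}
L(\theta)=\frac12\int(\Delta u_\theta-f)^2\,d\mu_{\rm PDE}
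+\frac{\alpha_{\rm BC}}2\int(u_\theta-\varphi)^2\,d\mu_{\rm BC}.
\end{equation}
The network, initialization and optimizer are unchanged. The two integrals are estimated from independent minibatches, and $b$ denotes the smaller batch size. A term that is evaluated in full has batch size $\infty$. Empirical measures give the loss studied in~\cite{gao}.

\subsection{Decay of the Loss}

\begin{theorem}[Poisson PINN loss]\label{thm:pinn}
Let $k=2$, let $\beta_1,\beta_2\in[0,1)$, and let $u^\star$ be $(R,\tau,B)$-resolved. Assume~\eqref{eq:cond} and put $T=\lceil D^2/(\bar\eta\tau^2)\rceil$. With probability at least $1-\delta$, Adam applied to~\eqref{eq:pinn} satisfies~\eqref{eq:rate}.
\end{theorem}

\begin{proof}[Proof sketch]
Inequality~\eqref{eq:key} holds for every bounded functional on $C^2(\B)$. The interior and boundary residuals together define one such functional, so the regression argument applies. Appendix~\ref{app:main} treats both problems at once.
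\end{proof}

\paragraph{Discussion.}
The Laplacian enlarges the features by a factor $R^2$, but~\eqref{eq:key} is homogeneous in $\Lambda$. With the paired initialization, the width condition is therefore the same as for regression. The operator affects the batch condition through the variance of the stochastic gradient.

\subsection{Convergence to the Solution}

We call the collocation points \emph{uniform} in the same two cases as before, with the normalized surface measure used on $\partial\Omega$. In the second case, there are at least $m$ interior points and at least $m$ boundary points. We measure the error by
\[
\mathrm{Err}(\theta)=\|u_\theta-u^\star\|_{H^{1/2}(\Omega)}+\|\Delta u_\theta-f\|_{L^2(\Omega)}+\|u_\theta-\varphi\|_{L^2(\partial\Omega)} .
\]

\begin{theorem}[Poisson PINN error]\label{thm:pinn-rate}
Fix $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$ and $\delta\in(0,1/2)$, and let the collocation points be uniform. For all sufficiently large $m$, there are a stepsize and an iteration count $T$ for which the following holds with probability at least $1-\delta$.
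\begin{enumerate}
\item[(i)] Let $u^\star\in C^s(\R^d)$ for an integer $s\ge\max\{3,(d+1)/2\}$, and let $b\ge m^{4/d-1/2}\log^{6d+30}m$. Then the paired initialization with $R=\lfloor(m/\log^{6d+30}m)^{1/d}\rfloor$ gives
\[
\mathrm{Err}(\theta^{(T)})\le m^{-(s-2)/d}\log^Cm,\qquad T\le m^C .
\]
\item[(ii)] Let $u^\star$ be real-analytic near $\overline\Omega$, and let the batch sizes be arbitrary. Then either initialization with $R=\lfloor m^{1/(13d+75)}\rfloor$ gives
\[
\mathrm{Err}(\theta^{(T)})\le e^{-cR},\qquad T\le e^{CR}.
\]
\end{enumerate}
The constants have the same dependence as in Theorem~\ref{thm:reg-rate}.
\end{theorem}

\begin{proof}[Proof sketch]
On cells of side $1/R$ in $\Omega$ or $\partial\Omega$, the function $u_\theta-u^\flat$ is almost a polynomial of degree $O(\log M)$. Random collocation points therefore control its integral norms. Elliptic stability converts the resulting residual bound into an error bound. Details are in Appendix~\ref{app:rates}.
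\end{proof}

\paragraph{Discussion.}
By Proposition~\ref{prop:lower}, the rate in (i) is optimal for the residual, and hence for $\mathrm{Err}$, up to logarithmic factors. We do not claim optimality for the weaker $H^{1/2}$ norm alone. Part (ii) says that error $\tau$ is reached with $O(\log^{13d+75}(1/\tau))$ neurons and collocation points, in polynomially many iterations in $1/\tau$. Table~\ref{tab} compares these bounds with earlier ones.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Method & Problem & Error at width $m$\\
\midrule
GD~\cite{welper} & regression, $d=1$, $s<1/2$ & $O(m^{-s(1-s)/(8-4s)})$\\
GD~\cite{mucke} & regression, source condition & $\widetilde O(m^{-1/2})$\\
Projected GD~\cite{niessen} & Poisson, solution in the kernel class & $O(m^{-1/4})$\\
Adam~\cite{gao} & Poisson, $m\gtrsim\lambda_0^{-2}$ & empirical loss only\\
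\midrule
Adam (Theorem~\ref{thm:reg-rate}) & regression, $C^s$ & $\widetilde O(m^{-s/d})$\\
Adam (Theorem~\ref{thm:pinn-rate}) & Poisson, $C^s$ & $\widetilde O(m^{-(s-2)/d})$\\
Adam (Theorems~\ref{thm:reg-rate}, \ref{thm:pinn-rate}) & both, analytic & $\exp(-cm^{1/(13d+75)})$\\
\bottomrule
\end{tabular}
\caption{Guarantees for shallow networks with a trained hidden layer, given enough samples and iterations. Errors are on the scale of the square root of the loss. The activations and initializations differ between rows.}
\label{tab}
\end{table}

\section{Conclusion}

We have shown that Adam trains two-layer $\tanh$ networks to the optimal approximation rate in the width, for regression and for the Poisson equation, and to stretched-exponential accuracy for analytic targets. The analysis needs neither a spectral gap of the tangent kernel nor closeness of the trained network to its linearization at the level of the final error.

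The results have several limitations. The hidden weights must have a bounded distribution whose scale grows with the width. The proof does not cover Gaussian weights, because neurons in the tails have too few neighbors for~\eqref{eq:key}. The optimal exponent is proved only for the paired initialization, and the exponent for analytic targets has not been optimized. The stepsize is polynomially small and the constants grow with $d$. Finally, our theorems concern a finite horizon and smooth targets, so they do not contain the zero-loss theorems of~\cite{gao} for arbitrary data. It would be useful to know whether an analogue of~\eqref{eq:key} holds for deep networks.

\begin{thebibliography}{99}\small
\bibitem{candes} E.~J. Cand\`es. Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.} 6, 1999.
\bibitem{lazy} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
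\bibitem{du} S.~S. Du, X.~Zhai, B.~P\'oczos and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem{gao} Y.~Gao. On the global convergence of stochastic Adam for physics-informed neural networks. arXiv:2611.11905, 2026.
\bibitem{gaogung} Y.~Gao, Y.~Gu and M.~Ng. Gradient descent finds the global optima of two-layer physics-informed neural networks. \emph{ICML}, 2023.
\bibitem{gentile} R.~Gentile and G.~Welper. Approximation results for gradient descent trained shallow neural networks in $1d$. arXiv:2209.08399, 2022.
\bibitem{hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 2nd edition, 1990.
\bibitem{jacot} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{jk} D.~Jerison and C.~E. Kenig. The inhomogeneous Dirichlet problem in Lipschitz domains. \emph{J. Funct. Anal.} 130, 1995.
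\bibitem{jetter} K.~Jetter, J.~St\"ockler and J.~D. Ward. Error estimates for scattered data interpolation on spheres. \emph{Math. Comp.} 68, 1999.
\bibitem{ji} Z.~Ji and M.~Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. \emph{ICLR}, 2020.
\bibitem{adam} D.~P. Kingma and J.~Ba. Adam: a method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem{kushner} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2nd edition, 2003.
\bibitem{limaoxu} J.~Li, T.~Mao and J.~Xu. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520, 2026.
\bibitem{mhaskar} H.~N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.} 8, 1996.
\bibitem{mingyu} P.~Ming and H.~Yu. Spectral convergence of random feature method in one dimension. arXiv:2507.07371, 2025.
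\bibitem{widrow} D.~Nguyen and B.~Widrow. Improving the learning speed of 2-layer neural networks by choosing initial values of the adaptive weights. \emph{IJCNN}, 1990.
\bibitem{mucke} M.~Nguyen and N.~M\"ucke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044, 2023.
\bibitem{niessen} J.~Nie{\ss}en and J.~M\"uller. Non-asymptotic analysis of projected gradient descent for physics-informed neural networks. arXiv:2505.07311, 2025.
\bibitem{raissi} M.~Raissi, P.~Perdikaris and G.~E. Karniadakis. Physics-informed neural networks. \emph{J. Comput. Phys.} 378, 2019.
\bibitem{reddi} S.~J. Reddi, S.~Kale and S.~Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
\bibitem{taheri} H.~Taheri and C.~Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. \emph{J. Mach. Learn. Res.} 25, 2024.
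\bibitem{trefethen} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Analytic functions on a cube]\label{lem:cube}
Let $F$ be holomorphic, with $|F|\le F_1$, on the set of points of $\mathbb C^p$ within distance $c_1$ of $[0,1]^p$. Put $F_0=\sup_{[0,1]^p}|F|$. There are $C,c_2>0$, depending only on $p$ and $c_1$, such that the following holds for every integer $n\ge C$.
\begin{enumerate}
\item[(i)] On $[-n^{-2},1+n^{-2}]^p$, the partial derivatives of $F$ of order $j\le2$ are bounded by $Cn^{2j}(F_0+e^{-c_2n}F_1)$.
\item[(ii)] Divide $[0,1]^p$ into subcubes of side $n^{-3}$. On one of them, $F_0\le2|F|+e^{-c_2n}F_1$ at every point.
\end{enumerate}
\end{lemma}

\begin{proof}
The domain of $F$ contains a product of Bernstein ellipses, so the tensor Chebyshev coefficients of $F$ decay geometrically (apply~\cite[Theorem~8.1]{trefethen} in each variable). The partial sum $F_n$ of degree $n$ in each variable therefore satisfies $|F-F_n|\le Ce^{-c_2n}F_1$ on a product of smaller ellipses. Cauchy's estimate gives the same bound for the derivatives of $F-F_n$ of order at most two on the enlarged cube.

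A univariate polynomial $P$ of degree $n$ satisfies Markov's inequality $\sup_{[0,1]}|P'|\le2n^2\sup_{[0,1]}|P|$. By the extremal property of Chebyshev polynomials, it also satisfies $|P|\le\cosh(2)\sup_{[0,1]}|P|$ on $[-n^{-2},1+n^{-2}]$. Applying these facts to $F_n$ in each variable proves (i).

For (ii), take a subcube containing a maximizer of $|F|$. By (i), the oscillation of $F$ on it is at most $Cn^{-1}(F_0+e^{-c_2n}F_1)$, and $Cn^{-1}\le1/2$ for large $n$.
\end{proof}

\begin{lemma}[Properties of $\tanh$]\label{lem:tanh}
The function $\sigma$ and its first two derivatives are holomorphic and bounded on $\Sigma=\{z:|\mathrm{Im}\,z|\le|\mathrm{Re}\,z|+1\}$. The probability density $\sigma'/2$ has characteristic function
\[
\phi(\xi)=\frac{\pi\xi/2}{\sinh(\pi\xi/2)}=\prod_{j\ge1}\Bigl(1+\frac{\xi^2}{4j^2}\Bigr)^{-1}.
\]
For each $\lambda\in(0,1)$, there is a real random variable $Z$ such that $\sigma(\lambda y)=\E\,\sigma(y-Z)$ for all $y\in\R$.
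\end{lemma}

\begin{proof}
The set $\Sigma$ has positive distance from the poles of $\tanh$, and the formula for $\phi$ is classical. The last claim is the self-decomposability of the logistic law. With $x_j=\xi^2/(4j^2)$,
\[
\frac{\phi(\xi/\lambda)}{\phi(\xi)}=\prod_{j\ge1}\Bigl(\lambda^2+\frac{1-\lambda^2}{1+x_j/\lambda^2}\Bigr).
\]
Each factor is the characteristic function of a mixture of a point mass and a Laplace law. By L\'evy's theorem, the product is the characteristic function of some $Z$. If $Y$ is independent of $Z$ and has distribution function $(1+\sigma)/2$, then $Y/\lambda$ and $Y+Z$ have the same law. Comparing their distribution functions proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
In the first case, multiply $u^\star$ by a smooth cutoff equal to one near $\B$. Convolve the result with $R^d\chi(R\,\cdot)$, where $\widehat\chi$ is smooth, even, supported in $\B$ and constant near the origin, and $\int\chi=1$. All moments of $\chi$ of positive order vanish, so Taylor's formula gives a $C^k$ error of at most $CR^{k-s}$. The $H^s$ norm of the convolution is bounded, and $s\ge(d+1)/2$.

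In the second case, $|\partial^\alpha u^\star|\le C(C|\alpha|)^{|\alpha|}$ on a bounded neighborhood $U$ of $\overline\Omega$. By~\cite[Theorem~1.4.2]{hormander}, for each $n$ there is $\chi_n\in C_c^\infty(U;[0,1])$, equal to one near $\overline\Omega$, with $|\partial^\alpha\chi_n|\le(Cn)^{|\alpha|}$ for $|\alpha|\le n$. Leibniz's rule and integration by parts give $|\widehat{\chi_nu^\star}(\xi)|\le C(C_1n/\|\xi\|)^n$. Take $n=\lfloor R/(eC_1)\rfloor$, and obtain $u^\flat$ by discarding the frequencies $\|\xi\|>R$. The $C^2$ error is at most $CR^{d+2}e^{-n}$. Since $\|u^\flat\|_{L^2}\le C$, we may take $B=CR^{(d+1)/2}$.
\end{proof}

\section{Proof of Theorems~\ref{thm:reg} and~\ref{thm:pinn}}\label{app:main}

In both problems, $L(\theta)=\frac12\langle u_\theta-u^\star,u_\theta-u^\star\rangle_\mu$. Here $\langle v,v'\rangle_\mu$ denotes $\int vv'\,d\mu$ if $k=0$, and $\int\Delta v\,\Delta v'\,d\mu_{\rm PDE}+\alpha_{\rm BC}\int vv'\,d\mu_{\rm BC}$ if $k=2$.

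Put $\ell=\log M$, $\omega=M^{-A}$ and $A_*=8A$. We call a quantity \emph{tame} if it is bounded by $M^a$ for an absolute constant $a$ that does not depend on $A$. We write $o_*$ for any quantity bounded by $\omega$ times a tame quantity. The absolute constant $A$ is fixed so large that each of the finitely many $o_*$ terms below is at most $M^{-4}$.

The constant $C_*$ is chosen last. Since $m\ge C_*$, all other constants are tame. The width condition shows that $R$, $B$, $D$ and $\Pi$ are at most $m$. It also gives $m\ge\bar\epsilon^{-2}$, so $1/\epsilon\le m$.

Fix an integer $n$ with $\ell\le n\le C\ell$ such that $e^{-c_2n}\le\omega^2$ in every application of Lemma~\ref{lem:cube} below. The first condition in~\eqref{eq:cond} ensures that $e^{-R/4}\le\omega^2$. Define
\[
W=[-R,R]^{d+1},\qquad \cS=\{\theta:\|\theta_r-\theta_r^{(0)}\|\le n^{-2}\text{ for all }r\}.
\]

\subsection{Relative Regularity of the Network}

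Let $X=C^k(\B)$ and $\sigma_w(x)=\sigma(w^\top\widetilde x)$. For $\Lambda\in X^*$, set
\[
\psi(w)=\Lambda\sigma_w,\qquad
F_\Lambda(\theta)=\Lambda u_\theta=\frac1{\sqrt m}\sum_ra_r\psi(w_r),\qquad
\cN(\Lambda)=\|\nabla F_\Lambda(\theta^{(0)})\|+\omega\|\Lambda\| .
\]
The derivatives with respect to the output weights give
\begin{equation}\label{eq:emp}
\frac1m\sum_r\psi(w_r^{(0)})^2\le\|\nabla F_\Lambda(\theta^{(0)})\|^2 .
\end{equation}
We also use neurons of the fixed slope $K=R/4$, namely $\sigma_{e,y}(x)=\sigma(K(e^\top x-y))$ for $e\in\mathbb S^{d-1}$ and $y\in\R$. They have weight $\sqrt2K(e,-y)$ and satisfy
\begin{equation}\label{eq:tail}
\|\sigma_{e,y}+\operatorname{sign}y\|_X\le CR^ke^{-2K(|y|-1)},\qquad|y|\ge1 .
\end{equation}

\begin{lemma}[Relative derivative bounds]\label{lem:relative}
Let $\kappa=C\ell^{(3d+11)/2}\sqrt{R^d/m}$, with $C\ge1$ sufficiently large. With probability at least $1-\delta/4$, the following holds for all $\Lambda\in X^*$ and all $\theta\in\cS$:
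\begin{gather}
\max_r\|\nabla_{\theta_r}F_\Lambda(\theta)\|\le\kappa\cN(\Lambda),\qquad
\|\nabla^2F_\Lambda(\theta)\|\le\kappa\cN(\Lambda),\label{eq:rel}\\
\int_{\mathbb S^{d-1}}\int_{-2}^2|\Lambda\sigma_{e,y}|^2\,dy\,de\le C\ell^{3d+3}\cN(\Lambda)^2 .\label{eq:cyl}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Radial cells.} Divide $\partial W$ into $2(d+1)(2R)^d$ unit cubes of dimension $d$. To each such cube $Q$, associate the cell
\[
\cC=\{\varrho v:\ c_0\le\varrho\le1,\ v\in Q\},\qquad c_0=\frac1{3\sqrt{d+1}} .
\]
The cells overlap in null sets and cover $\{w\in W:\|w\|\ge R/3\}$. We identify the range of $(\varrho,v)$ affinely with $[0,1]^{d+1}$ and put $\Psi_\cC=\sup_\cC|\psi|$.

Perturb $\varrho$ and $v$ by complex amounts of size at most $c_1=c_0/2$. For $x\in\B$, the preactivation becomes $z=(\varrho+\zeta)(y+\zeta')$, with $y$ real and $|\zeta|,|\zeta'|\le c_1$. Thus
\[
|\mathrm{Im}\,z|\le c_1|y|+2c_1,\qquad|\mathrm{Re}\,z|\ge c_1|y|-2c_1,
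\]
and $z\in\Sigma$. By Lemma~\ref{lem:tanh}, the function $(\varrho,v)\mapsto\psi(\varrho v)$ satisfies the hypothesis of Lemma~\ref{lem:cube} with $F_1=CR^k\|\Lambda\|$. The width $c_1$ does not depend on $R$, although each cell has length of order $R$.

\emph{Sampling.} Divide each cell into the images of the subcubes of side $n^{-3}$. The map $(\varrho,v)\mapsto\varrho v$ has Jacobian $R\varrho^d$, so each image has probability at least $cR^{-d}n^{-3(d+1)}$ under~\eqref{eq:init}. At least $m/2$ hidden weights are independent. By the width condition, Chernoff's inequality and a union bound, with probability at least $1-\delta/4$ every image contains at least $cmR^{-d}n^{-3(d+1)}$ initial weights. This event does not depend on $\Lambda$.

By Lemma~\ref{lem:cube}(ii), each cell has one such image on which $\Psi_\cC\le2|\psi|+\omega\|\Lambda\|$. Square this inequality, average it over the initial weights in that image, and sum over the cells. With~\eqref{eq:emp}, we obtain
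\begin{equation}\label{eq:cells}
\sum_\cC\Psi_\cC^2\le CR^d\ell^{3d+3}\cN(\Lambda)^2 .
\end{equation}

\emph{Proof of~\eqref{eq:cyl}.} For $|y|\le2$, the weight $\sqrt2K(e,-y)$ lies in $W$ and has norm greater than $R/3$, so it belongs to a cell. If its radial projection onto $\partial W$ is $v=(v',v_{d+1})$, then $\|v'\|\ge R/2$, $e=v'/\|v'\|$ and $y=-v_{d+1}/\|v'\|$. The pairs $(e,y)$ belonging to one cell therefore form a set of diameter $O(1/R)$ and measure $O(R^{-d})$. Now~\eqref{eq:cyl} follows from~\eqref{eq:cells}.

\emph{Proof of~\eqref{eq:rel}.} Let $\|w\|<R/3$, and suppose first that $\sigma_w$ is not constant. Its slope is less than $K$, so Lemma~\ref{lem:tanh} expresses $\sigma_w$ as an average of the functions $\sigma_{e,y}$ over $y$, for one fixed $e$. For $|y|>2$, \eqref{eq:tail} shows that $\sigma_{e,y}$ is within $\omega$ of $\sigma_{e,\pm2}$ in $X$. Hence
\[
|\psi(w)|\le\max_\cC\Psi_\cC+\omega\|\Lambda\| .
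\]
By continuity, this also holds when $\sigma_w$ is constant. Together with~\eqref{eq:cells}, it gives $\sup_W|\psi|\le CR^{d/2}\ell^{(3d+3)/2}\cN(\Lambda)$.

Finally, apply Lemma~\ref{lem:cube}(i) to $\psi$ on each unit subcube of $W$, now in the coordinates $w$. Within distance $n^{-2}$ of $W$, the function $\psi$ and its first two derivatives are bounded by $CR^{d/2}\ell^{(3d+11)/2}\cN(\Lambda)$. The Hessian of $F_\Lambda$ is block diagonal over the neurons, and $|a_r|\le2$ on $\cS$. This proves~\eqref{eq:rel}.
\end{proof}

Let $J_0:\R^{m(d+2)}\to X$ be the derivative of $\theta\mapsto u_\theta$ at $\theta^{(0)}$. Set $S_0=C$ for the paired initialization and $S_0=CR^{2k}\ell$ for the independent one, with $C\ge1$ sufficiently large.

\begin{lemma}[Initialization and reference point]\label{lem:reference}
With probability at least $1-\delta/2$, the conclusions of Lemma~\ref{lem:relative} hold, $L(\theta^{(0)})\le S_0$, and there is a vector $z$ such that
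\[
\|z\|\le C\ell^{(3d+3)/2}D,\qquad\|u_{\theta^{(0)}}+J_0z-u^\flat\|_X\le o_* .
\]
\end{lemma}

\begin{proof}
Put $D_0=C\ell^{(3d+3)/2}D$. To obtain $z$, it suffices to prove that
\begin{equation}\label{eq:dual}
|\Lambda(u^\flat-u_{\theta^{(0)}})|\le D_0\cN(\Lambda)\qquad\text{for all }\Lambda\in X^* .
\end{equation}
Indeed, $D_0\cN$ is the support function of the closed convex set $\{J_0z+v:\|z\|\le D_0,\ \|v\|_X\le D_0\omega\}$. By the Hahn--Banach theorem, this set then contains $u^\flat-u_{\theta^{(0)}}$.

\emph{The target.} We use a ridgelet representation (see~\cite{candes}) at a single scale. Write $u^\flat(x)=\int\widehat u(\xi)e^{i\xi^\top x}d\xi$. In polar coordinates, $u^\flat(x)=\int_{\mathbb S^{d-1}}U_e(e^\top x)\,de$, where
\[
U_e(y)=\frac12\int_\R|\lambda|^{d-1}\widehat u(\lambda e)e^{i\lambda y}d\lambda .
\]
Define
\[
\rho_e(y)=\frac14\int_\R\frac{i\lambda|\lambda|^{d-1}\widehat u(\lambda e)}{\phi(\lambda/K)}e^{i\lambda y}d\lambda .
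\]
By Lemma~\ref{lem:tanh}, $U_e'=\rho_e*K\sigma'(K\,\cdot)$. Since $\phi(\lambda/K)\ge\phi(4)>0$ for $|\lambda|\le R$, Plancherel's theorem gives
\[
\iint|\rho_e(y)|^2\,dy\,de\le C\int\|\xi\|^{d+1}|\widehat u(\xi)|^2d\xi\le CB^2 .
\]
Integrating $U_e'$ from $0$ to $e^\top x$, we find
\[
u^\flat=u^\flat(0)+\iint\rho_e(y)\bigl(\sigma_{e,y}-\sigma_{e,y}(0)\bigr)\,dy\,de .
\]
By~\eqref{eq:tail}, the integral converges in $X$, and the region $|y|>2$ contributes at most $B\omega$ in norm. The Sobolev embedding gives $|u^\flat(0)|\le CB$. For $3/2\le|y|\le2$, \eqref{eq:tail} also gives $|\Lambda1|\le|\Lambda\sigma_{e,y}|+\omega\|\Lambda\|$. The Cauchy--Schwarz inequality and~\eqref{eq:cyl} now yield
\[
|\Lambda u^\flat|\le C\ell^{(3d+3)/2}B\,\cN(\Lambda).
\]
For the paired initialization, $u_{\theta^{(0)}}=0$ and the data are bounded, so the proof is complete in that case.

\emph{Independent signs.} Condition on the hidden weights. Each $\sigma_{w_r^{(0)}}$ is holomorphic and bounded when $|\mathrm{Im}\,x_j|\le1/(dR)$ for all $j$. Its Chebyshev coefficient of multi-index $\alpha$ on $[-1,1]^d$ is therefore at most $Ce^{-c|\alpha|/R}$. Hence it lies within $\omega/m$, in $X$, of a polynomial $P_r$ of degree at most $CR\ell$.

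The vectors $(\Lambda P_r)_{r\le m}$, for $\Lambda\in X^*$, form a subspace of dimension at most $(CR\ell)^d$ that does not depend on the signs. Let $\mathsf P$ be the orthogonal projection onto it. Hoeffding's inequality for each vector of an orthonormal basis gives $\|\mathsf Pa^{(0)}\|^2\le C(R\ell)^d\ell$ with probability at least $1-\delta/8$. The vector $v=m^{-1/2}(\psi(w_r^{(0)}))_r$ satisfies $\|v-\mathsf Pv\|\le\omega\|\Lambda\|/m$. By~\eqref{eq:emp},
\[
|\Lambda u_{\theta^{(0)}}|=|v^\top a^{(0)}|\le\|\mathsf Pa^{(0)}\|\,\|v\|+\omega\|\Lambda\|\le CR^{d/2}\ell^{(d+1)/2}\cN(\Lambda).
\]
This proves~\eqref{eq:dual}.

Finally, the seminorm $\langle u_{\theta^{(0)}},u_{\theta^{(0)}}\rangle_\mu^{1/2}$ has mean at most $CR^k$ over the signs, and changing one sign changes it by at most $CR^k/\sqrt m$. The bounded-differences inequality gives $L(\theta^{(0)})\le S_0$ with probability at least $1-\delta/8$.
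\end{proof}

\subsection{Key Lemmas}

Fix an initialization in the event of Lemma~\ref{lem:reference}, and put $\theta^\circ=\theta^{(0)}+z$. On $\cS$, the first and second parameter derivatives of $u_\theta(x)$, and of $\Delta u_\theta(x)$ if $k=2$, have entries at most $CR^k/\sqrt m$. Consequently, $L$, its first two derivatives, and all minibatch gradients are tame on $\cS$. Moreover, each coordinate of a minibatch gradient at $\theta\in\cS$ has variance at most $V(\theta)/2$, where
\[
V(\theta)=\frac{C_VR^{2k}L(\theta)}{bm}
\]
for a constant $C_V$. This also holds for sampling without replacement, which does not increase the variance. Define
\[
\gamma=\frac{C_V\sqrt{d+2}\,R^{2k}}{b\bar\epsilon},\qquad\text{so that}\qquad
\sqrt{m(d+2)}\,\frac{V(\theta)}\epsilon=\gamma L(\theta).
\]
Let $D_1=C_1\ell^{(3d+13)/2}D$ with $C_1$ large. By~\eqref{eq:D} and~\eqref{eq:cond},
\begin{equation}\label{eq:small}
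\|z\|\le D_1,\qquad\frac{\kappa S_0}\epsilon\le\frac{D_1}{128},\qquad
\gamma D_1\le\frac18,\qquad\kappa D_1\sqrt\ell\le c_*n^{-2},
\end{equation}
where $c_*\le1/6$ can be made as small as needed by increasing $C_*$.

At a point $\theta$, we write
\[
G=\nabla L(\theta),\qquad\pi_j=\frac\epsilon{|G_j|+\epsilon},\qquad H_j=\pi_jG_j,\qquad Q=G^\top H .
\]
The vector $H$ is the direction that Adam would take if all past gradients were equal to $G$.

\begin{lemma}[Geometry of the loss]\label{lem:geometry}
If $\theta\in\cS$ and $\|\theta-\theta^\circ\|\le2D_1$, then
\begin{gather}
\max_r\|\nabla_{\theta_r}L(\theta)\|\le2\kappa\|G\|+o_*,\label{eq:spread}\\
G^\top(\theta-\theta^\circ)\ge L(\theta)-C\tau^2-15\kappa D_1^2\|G\|,\label{eq:star}\\
\|G\|\le\sqrt{2Q}+\frac{2\kappa}\epsilon Q,\qquad\|G-H\|\le\frac{2\kappa}\epsilon Q+o_* .\label{eq:GH}
\end{gather}
\end{lemma}

\begin{proof}
Fix $\theta$ and let $\Lambda v=\langle u_\theta-u^\star,v\rangle_\mu$. Then $\nabla F_\Lambda(\theta)=G$, and $\|\Lambda\|$ is tame. The segment from $\theta^{(0)}$ to $\theta$ lies in $\cS$ and has length at most $3D_1$. By~\eqref{eq:rel},
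\[
\cN(\Lambda)\le\|G\|+3\kappa D_1\cN(\Lambda)+o_* .
\]
Since $3\kappa D_1\le1/2$, we get $\cN(\Lambda)\le2\|G\|+o_*$, and~\eqref{eq:spread} follows from~\eqref{eq:rel}.

Taylor's formula on the same segment gives
\begin{align*}
G^\top(\theta-\theta^{(0)})&\ge\Lambda(u_\theta-u_{\theta^{(0)}})-\tfrac92\kappa D_1^2\cN(\Lambda),\\
G^\top z&\le\Lambda J_0z+3\kappa D_1^2\cN(\Lambda).
\end{align*}
Subtracting and using Lemma~\ref{lem:reference}, we obtain
\[
G^\top(\theta-\theta^\circ)\ge\Lambda(u_\theta-u^\flat)-15\kappa D_1^2\|G\|-o_* .
\]
By~\eqref{eq:resolved}, $\Lambda(u_\theta-u^\flat)\ge2L-C\tau\sqrt L\ge L-C\tau^2$. As $o_*\le\tau^2$, this proves~\eqref{eq:star}.

The definitions give
\[
Q\ge\frac{\epsilon\|G\|^2}{\|G\|_\infty+\epsilon},\qquad
\|G-H\|\le\frac{\|G\|_\infty\|G\|}{\|G\|_\infty+\epsilon}.
\]
By~\eqref{eq:spread}, the first inequality implies $\|G\|^2\le2Q+(2\kappa Q/\epsilon)\|G\|$, which yields the bound on $\|G\|$. Inserting~\eqref{eq:spread} into the numerator of the second yields the bound on $\|G-H\|$.
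\end{proof}

We now average Adam over blocks, as in the ODE method of stochastic approximation~\cite{kushner}. Let $\nu=\lceil\omega^4/\bar\eta\rceil$ and $h=\nu\bar\eta$. Since $\bar\eta\le\omega^8$, we have $\nu\ge\omega^{-4}$ and $\omega^4\le h\le2\omega^4$. Block $i$ consists of the iterations $i\nu\le t<(i+1)\nu$, for $0\le i\le i_*=\lfloor T/\nu\rfloor$. The total time $h(i_*+1)\le2D^2/\tau^2$ is tame. Write
\[
\vartheta_i=\theta^{(i\nu)},\qquad\vartheta_{i+1}=\vartheta_i-hU_i,\qquad
U_i=\frac1\nu\sum_{t\in\text{block }i}\frac{\epsilon\,\widehat s^{(t)}}{\sqrt{\widehat v^{(t)}}+\epsilon}.
\]
As long as the iterates have stayed in $\cS$, each summand has norm at most $\|\widehat s^{(t)}\|$, which is tame.

\begin{lemma}[Averaged Adam step]\label{lem:block}
With probability at least $1-\delta/2$ over the minibatches, the following holds for every $i\le i_*$. If $\theta^{(t)}\in\cS$ for all $t<(i+1)\nu$, then for each coordinate $j$,
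\begin{equation}\label{eq:block}
|U_{i,j}-H_j|\le\frac{\sqrt V}\epsilon|H_j|+\pi_j\frac V\epsilon+o_*,
\end{equation}
where $H$, $\pi$ and $V$ are evaluated at $\vartheta_i$.
\end{lemma}

\begin{proof}
Fix $i$ and $j$. For $\beta\in\{\beta_1,\beta_2\}$, let $c_l$ be the average of $\alpha_{t,l}(\beta)$ over $t$ in block $i$, with $\alpha_{t,l}=0$ for $l>t$. These weights are deterministic. Since $\alpha_{t,l}(\beta)\le\beta^{t-l}$, they satisfy
\[
\sum_lc_l=1,\qquad\sum_lc_l^2\le\frac1{\nu(1-\beta)},\qquad
\sum_lc_l|l-i\nu|\le\nu+(1-\beta)^{-2}\le2\nu .
\]
Let $\E_l$ denote expectation given the minibatches before iteration $l$. The variables
\[
Z_l=\bigl(g_j^{(l)}-\partial_jL(\theta^{(l)})\bigr)\mathbf 1_{\{\theta^{(l)}\in\cS\}}
\]
are martingale differences with a tame deterministic bound. Apply the Azuma--Hoeffding inequality to $\sum_lc_lZ_l$ and to $\sum_lc_l(Z_l^2-\E_lZ_l^2)$. The number of choices of $(i,j,\beta)$ has logarithm $O(\ell)$. Hence, with probability at least $1-\delta/2$, all these sums are bounded by a tame multiple of $\nu^{-1/2}\le\omega^2$.

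Suppose now that the iterates stay in $\cS$, and put $\xi_l=g_j^{(l)}-G_j$. The sum $\sum_lc_l\|\theta^{(l)}-\vartheta_i\|$ is at most a tame multiple of $h$. The functions $\partial_jL$ and $V$ are tame and have tame Lipschitz constants on $\cS$. Using $\xi_l^2\le2Z_l^2+2(\partial_jL(\theta^{(l)})-G_j)^2$ and the variance bound, we get, for both values of $\beta$,
\begin{equation}\label{eq:avg}
\Bigl|\sum_lc_l\xi_l\Bigr|\le o_*,\qquad\sum_lc_l\xi_l^2\le V+o_*^2 .
\end{equation}

For $t$ in the block, let $\bar\xi_t=\sum_l\alpha_{t,l}(\beta_1)\xi_l$ and $\chi_t=(\sum_l\alpha_{t,l}(\beta_2)\xi_l^2)^{1/2}$. Then $\widehat s_j^{(t)}=G_j+\bar\xi_t$. The triangle inequality gives $\bigl|(\widehat v_j^{(t)})^{1/2}-|G_j|\bigr|\le\chi_t$, so the factor $\epsilon/((\widehat v_j^{(t)})^{1/2}+\epsilon)$ differs from $\pi_j$ by at most $\pi_j\chi_t/\epsilon$. Therefore,
\[
\biggl|\frac{\epsilon\,\widehat s_j^{(t)}}{(\widehat v_j^{(t)})^{1/2}+\epsilon}-H_j-\pi_j\bar\xi_t\biggr|
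\le\frac{\pi_j\chi_t}\epsilon\bigl(|G_j|+|\bar\xi_t|\bigr).
\]
By~\eqref{eq:avg} and Jensen's inequality, the block average of $\bar\xi_t$ is $o_*$, and the block averages of $\chi_t^2$ and $\bar\xi_t^2$ are at most $V+o_*^2$. Averaging the last display and applying the Cauchy--Schwarz inequality proves~\eqref{eq:block}.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorems~\ref{thm:reg} and~\ref{thm:pinn}]
We work on the events of Lemmas~\ref{lem:reference} and~\ref{lem:block}, whose joint probability is at least $1-\delta$. Let $L_i$, $G^i$ and $Q_i$ denote the values of $L$, $G$ and $Q$ at $\vartheta_i$. We prove by induction that, for $0\le I\le i_*+1$,
\begin{equation}\label{eq:induction}
L_I\le2S_0,\qquad
\|\vartheta_I-\theta^\circ\|^2+h\sum_{i<I}L_i\le4D_1^2,\qquad
\max_r\|\vartheta_{I,r}-\theta_r^{(0)}\|\le\frac1{2n^2}.
\end{equation}
These bounds hold for $I=0$. Assume that they hold up to some $I\le i_*$. While the iterates remain in $\cS$, their movement within a block is at most a tame multiple of $h$, which is less than $1/(2n^2)$. Hence all iterates up to $\vartheta_{I+1}$ lie in $\cS$. Lemmas~\ref{lem:geometry} and~\ref{lem:block} thus apply for every $i\le I$. Below, sums run over $i\le I$ unless stated otherwise, and $h\sum L_i\le5D_1^2$.

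\paragraph{Descent.}
Since $\kappa\ge m^{-1/2}$, \eqref{eq:small} gives $V/\epsilon^2\le2\gamma S_0/\bar\epsilon\le1/16$ at each $\vartheta_i$. Multiply~\eqref{eq:block} by $|G_j|$ and sum over $j$. As $\|H\|^2\le Q$, we obtain
\[
|(G^i)^\top U_i-Q_i|\le\frac{Q_i}4+\gamma L_i\sqrt{Q_i}+o_*\le\frac{Q_i}2+\gamma^2L_i^2+o_* .
\]
The second-order term in Taylor's formula is a tame multiple of $h^2$. Hence
\begin{equation}\label{eq:descent}
L_{i+1}\le L_i-\frac h2Q_i+h\gamma^2L_i^2+h\,o_* .
\end{equation}
Summation gives
\begin{equation}\label{eq:energy}
L_{I+1}+\frac h2\sum Q_i\le S_0+10\gamma^2D_1^2S_0+o_*\le2S_0 .
\end{equation}
This proves the first bound in~\eqref{eq:induction} at $I+1$.

\paragraph{Length of the path.}
Let $\zeta_i=ih+1/S_0$ and $Y=\max_{i\le I+1}\zeta_iL_i$. Multiply~\eqref{eq:descent} by $\zeta_{i+1}$ and use $\zeta_{i+1}L_i=\zeta_iL_i+hL_i$. For every $I'\le I+1$, summation gives
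\[
\zeta_{I'}L_{I'}+\frac h2\sum_{i<I'}\zeta_{i+1}Q_i\le1+5D_1^2+5\gamma^2D_1^2Y+o_*\le7D_1^2+\frac Y2 .
\]
It follows that
\begin{equation}\label{eq:weighted}
Y\le14D_1^2,\qquad h\sum\zeta_{i+1}Q_i\le28D_1^2 .
\end{equation}
Moreover, $\sum h/\zeta_{i+1}\le\log(\zeta_{I+1}/\zeta_0)\le C\ell$. By~\eqref{eq:GH}, the Cauchy--Schwarz inequality, \eqref{eq:energy} and~\eqref{eq:small},
\begin{equation}\label{eq:path}
h\sum\|G^i\|\le CD_1\sqrt\ell+\frac{8\kappa S_0}\epsilon\le CD_1\sqrt\ell .
\end{equation}

\paragraph{Distance to the reference point.}
We have $H_j^2/\epsilon\le|G_j-H_j|$ and $\sqrt V|H_j|\le V+H_j^2$. Therefore~\eqref{eq:block} implies
\begin{equation}\label{eq:coord}
|U_{i,j}-H_j|\le|G_j-H_j|+\frac{2V}\epsilon+o_* .
\end{equation}
With~\eqref{eq:GH}, this gives $\|U_i-G^i\|\le4\kappa Q_i/\epsilon+2\gamma L_i+o_*$. Expanding the square and using~\eqref{eq:star} and $\|\vartheta_i-\theta^\circ\|\le2D_1$, we obtain
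\begin{align*}
\|\vartheta_{i+1}-\theta^\circ\|^2-\|\vartheta_i-\theta^\circ\|^2
\le{}&-(2-8\gamma D_1)hL_i+Ch\tau^2\\
&+30\kappa D_1^2h\|G^i\|+\frac{16\kappa D_1}\epsilon hQ_i .
\end{align*}
Sum over $i\le I$, and apply~\eqref{eq:small}, \eqref{eq:energy} and~\eqref{eq:path}. Since $h(I+1)\tau^2\le2D^2$,
\[
\|\vartheta_{I+1}-\theta^\circ\|^2+h\sum L_i\le D_1^2+CD^2+Cc_*D_1^2+\frac{D_1^2}2\le4D_1^2,
\]
provided that $C_1$ is large and $c_*$ is small. This is the second bound in~\eqref{eq:induction}.

\paragraph{Movement of individual neurons.}
Because $|H_j|+|G_j-H_j|=|G_j|$, inequality~\eqref{eq:coord} gives $|U_{i,j}|\le|G_j|+2V/\epsilon+o_*$. By~\eqref{eq:spread}, the part of $U_i$ belonging to any one neuron has norm at most $2\kappa\|G^i\|+2\gamma L_i/\sqrt m+o_*$. Thus
\[
\max_r\|\vartheta_{I+1,r}-\theta_r^{(0)}\|\le C\kappa D_1\sqrt\ell+10\kappa\gamma D_1^2+o_*\le\frac1{2n^2}
\]
for small $c_*$. The induction is complete.

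Finally, let $1\le t\le T$ belong to block $i$. Then $\theta^{(t)}\in\cS$ and $L(\theta^{(t)})\le L_i+o_*$. Since $h\le1/S_0$, we have $\zeta_i\ge\bar\eta t$. Also $o_*\le\tau^2/2\le D^2/(\bar\eta t)$. By~\eqref{eq:weighted},
\[
L(\theta^{(t)})\le\frac{15D_1^2}{\bar\eta t}\le\frac{\Pi D^2}{\bar\eta t}.\qedhere
\]
\end{proof}

\section{Proof of Theorems~\ref{thm:reg-rate} and~\ref{thm:pinn-rate}}\label{app:rates}

We keep the notation of Appendix~\ref{app:main}. Let $\overline L$ denote the loss for the normalized Lebesgue and surface measures.

\subsection{Key Lemma}

\begin{lemma}[From training points to integrals]\label{lem:sampling}
Let $u^\star$ be $(R,\tau,B)$-resolved, assume~\eqref{eq:cond}, and let the training points be uniform. With probability at least $1-\delta$ over these points,
\[
\overline L(\theta)\le C\ell^{3d}\bigl(L(\theta)+\tau^2\bigr)
\]
for all $\theta$ such that $|a_r|\le2$ and $\|w_r\|_\infty\le R+1$ for every $r$.
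\end{lemma}

\begin{proof}
Only empirical measures need to be considered. Take one term of the loss, with $N\ge m$ points $x_i$ on a set of dimension $p\in\{d,d-1\}$. Let $v$ be $u_\theta-u^\flat$ or its Laplacian, according to that term.

For each of the finitely many analytic embeddings $\Phi$, divide the parameter cube into $R^p$ congruent small cubes and rescale each of them to $[0,1]^p$. A complex neighborhood of width $c_1$ of a rescaled cube is mapped to within $Cc_1/R$ of $\B$. If $c_1$ is a small constant, all preactivations there have imaginary part at most one. The bandwidth of $u^\flat$ bounds $u^\flat$ and $\Delta u^\flat$ there by $CR^2B$. Hence Lemma~\ref{lem:cube} applies to $v\circ\Phi$ with a tame $F_1$. On one subcube of each small cube, the supremum of $|v\circ\Phi|$ over the small cube is at most $2|v\circ\Phi|+o_*$. For $p=0$, this is trivial.

The image of every subcube has probability at least $cR^{-p}n^{-3p}$. Since $N\ge\Pi R^d$, Chernoff's inequality and a union bound show that, with probability at least $1-\delta/2$, each image contains at least $cNR^{-p}n^{-3p}$ points. This event does not depend on $\theta$. Each small cube has an image of measure at most $CR^{-p}$, and each point belongs to a bounded number of images. Averaging over the selected subcubes and summing gives
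\[
\int v^2\le\frac{Cn^{3p}}N\sum_{i=1}^Nv(x_i)^2+o_* .
\]
By~\eqref{eq:resolved}, $v$ differs from the true residual by at most $C\tau$ at every point of $\overline\Omega$. Adding the at most two terms of the loss completes the proof.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorems~\ref{thm:reg-rate} and~\ref{thm:pinn-rate}]
Apply Theorem~\ref{thm:reg} or~\ref{thm:pinn}, and Lemma~\ref{lem:sampling}, each with $\delta/2$ in place of $\delta$. Take $\bar\eta=M^{-A_*}$ and $T=\lceil D^2/(\bar\eta\tau^2)\rceil$. Whenever~\eqref{eq:cond} holds, we obtain $T\le M^C$ and, with probability at least $1-\delta$,
\[
\overline L(\theta^{(T)})^{1/2}\le C\Pi\tau .
\]
For regression, this bounds the $L^2(\Omega)$ error. For the Poisson equation, we use the following estimate for bounded Lipschitz domains~\cite{jk}:
\[
\|v\|_{H^{1/2}(\Omega)}\le C\bigl(\|\Delta v\|_{L^2(\Omega)}+\|v\|_{L^2(\partial\Omega)}\bigr),\qquad v\in C^2(\overline\Omega).
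\]
It gives $\mathrm{Err}(\theta^{(T)})\le C\Pi\tau$. It remains to choose $\tau$ and verify~\eqref{eq:cond} for large $m$.

In (i), Lemma~\ref{lem:classes} allows $\tau=CR^{k-s}$ and $B=C$. Then $\ell=O(\log m)$, so $R\ge C_*\ell$. Since $R^d\le m$, we have $D\le C+1/\epsilon$, and hence $\Pi R^dD^2=O(m/\log m)$. The batch threshold in~\eqref{eq:cond} is
\[
O\bigl(m^{2k/d-1/2}\log^{6d+29}m\bigr).
\]
It tends to zero for $k=0$, and it is eventually below the assumed batch size for $k=2$. Finally, $C\Pi\tau\le m^{-(s-k)/d}\log^Cm$.

In (ii), take $B=CR^{(d+1)/2}$ and $\tau=e^{-c'R}$, where $c'\le1/(2C_*)$ is small enough for Lemma~\ref{lem:classes}. For large $m$, we have $R\ge C_*\ell$ and $\bar\epsilon\ge1$. Thus $\Pi\le CR^{6d+29}$, and $D\le CR^{d/2+4}$ for both initializations. Consequently,
\[
\Pi R^dD^2\le CR^{8d+37}\le m,\qquad
\frac{\Pi R^{2k}D}{\bar\epsilon}\le\frac C\epsilon\Bigl(\frac{R^{13d+74}}m\Bigr)^{1/2}\le1 .
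\]
The bounds $C\Pi\tau\le e^{-c'R/2}$ and $M\le e^{R}$ finish the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Fix a cube in $\Omega$ and divide it into $J^d$ congruent subcubes. Let $\chi_j$ be rescaled copies of one nonzero smooth bump, supported in the respective subcubes. For a small constant $c$, the functions
\[
u_\varsigma=cJ^{-s}\sum_j\varsigma_j\chi_j,\qquad\varsigma\in\{-1,1\}^{J^d},
\]
have $C^s$ norm at most one. By the Varshamov--Gilbert bound, there are at least $\exp(J^d/8)$ sign vectors that differ pairwise in at least $J^d/4$ entries. The Laplacian of a nonzero bump is nonzero. Hence the corresponding functions $\Delta^{k/2}u_\varsigma$ are separated by $c'J^{k-s}$ in $L^2(\Omega)$.

On $\{\|\theta\|_\infty\le m^q\}$, the map $\theta\mapsto\Delta^{k/2}u_\theta\in L^2(\Omega)$ is Lipschitz with constant $m^C$. Its image is therefore covered by $\exp(C'm\log m)$ balls of radius $m^{-2s}$. Let $J$ be the least integer with $J^d>8C'm\log m$. For large $m$, we have $m^{-2s}<c'J^{k-s}/4$. If every selected function were within $c'J^{k-s}/4$ of this image, two of them would be associated with the same ball. Their distance would then be less than $c'J^{k-s}$, a contradiction.
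\end{proof}

\end{document}
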